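# Receiver Noise Can Prevent Divergence in Zero-Order Federated Learning: The Exact Polynomial Step-Size Region over Noisy Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-order federated method 2P-ZOFL of Mhanna and Assaad (2024) trains a model over unknown fading channels with two uploaded scalars per device and round. With step size of order $k^{-u}$ and perturbation size of order $k^{-v}$, its gradient is known to vanish almost surely over noisy channels when $u>1/2$, $u+v\le1$ and $u+3v>1$. We determine how far these conditions can be weakened. We consider Lipschitz losses that are bounded below and have bounded Hessians, Rademacher perturbations, and Gaussian fading and receiver noise that are independent across rounds. In dimension at least two, convergence holds on every such problem if and only if $v<u$, $u+v\le1$ and $\max\{u+3v,6v\}>1$. When only the last condition fails, we construct a coercive loss that the method drives to infinity from its global minimizer with high probability, and we show that the growth exponent of this example is the largest possible. The threshold $v=1/6$ arises because receiver noise averages the estimator's bias. In particular, some schedules converge on every problem at every positive noise variance, yet can diverge over a noise-free channel.

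**Keywords:** Federated learning, zero-order, almost sure convergence, regularization by noise.

## 1 Introduction

In federated learning (FL), devices train a common model while keeping their data local. Over a wireless network, uploading gradients and estimating channels are both expensive.

Zero-order (ZO) methods reduce the upload to a difference of two loss values. The server moves along a random direction $\omega$ by an amount proportional to
$$f(\theta+\gamma\omega,\xi)-f(\theta-\gamma\omega,\xi).$$
The 2P-ZOFL algorithm of Mhanna and Assaad (2024) also avoids channel estimation, by using a received pilot to scale the perturbation. Their Theorem 12 states that $\nabla F(\theta_k)\to0$ almost surely for smooth non-convex objectives, without assuming bounded iterates. Over noisy channels, it requires the step size $\alpha_k$ and the perturbation size $\gamma_k$ to satisfy
$$\sum_k\alpha_k\gamma_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad \sum_k\alpha_k\gamma_k^3<\infty. \tag{1}$$

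The second series accounts for receiver noise and the third for bias, as if these were separate costs. We show that the noise reduces the effect of the bias, so that convergence can hold even when both series diverge. We also give an example that marks the exact limit of this effect.

### 1.1 Related Work

**Summable Errors.** Conditions of type (1) go back to Kiefer and Wolfowitz (1952), and Spall (1992) introduced simultaneous perturbations. Bertsekas and Tsitsiklis (2000) prove convergence of the gradient without bounded iterates, and Karandikar and Vidyasagar (2023) allow biased estimates with growing variance. Like Mhanna and Assaad (2024), the closest work to ours, they require the injected variance to be summable.

**The ODE Method.** Slower step-size decay is possible when the iterates are assumed bounded (Benaïm, 1999). The limit points are then chain-recurrent. Concluding that they are stationary requires a Sard-type condition, which Lipschitz continuity of the gradient does not provide (Tadić and Doucet, 2017). We assume neither boundedness nor such a condition.

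**The Mean Update.** Spherical perturbations estimate the gradient of a smoothed loss (Flaxman et al., 2005). For Rademacher perturbations, Ohzeki (2026) computes the Fourier response of the mean update. Our example exploits the fact that this update need not be a gradient. It differs from the instability of one-point methods discussed by Lauand and Meyn (2025), which comes from a non-Lipschitz recursion.

**Annealing and Regularization by Noise.** Gelfand and Mitter (1991) compare noisy recursions with Langevin diffusions, and Maryak and Chin (2008) apply annealing ideas to simultaneous perturbations. Fournier and Tardif (2021) use entropy to rule out escape to infinity in continuous-time annealing. These works concern global minimization. Our proof borrows their use of Gibbs measures, along with three other ideas: a corrector that removes an irregular drift (Zvonkin, 1974), an auxiliary process controlled through Girsanov's theorem (Hairer et al., 2011; Altschuler and Chewi, 2024), and moment matching under Gaussian smoothing (Chen and Niles-Weed, 2022).

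### 1.2 Contribution

For $\alpha_k\asymp k^{-u}$ and $\gamma_k\asymp k^{-v}$ with $0<v<u$ and $u+v\le1$, one exponent $\rho$ describes the worst-case behavior of 2P-ZOFL. If $\rho<0$, the method converges almost surely on every instance. If $\rho\ge0$, convergence can fail, and the worst-case growth of the loss is $k^{\rho+o(1)}$.

Table 1: Results under Assumptions 1–3, for $d\ge2$, $0<v<u$ and $u+v\le1$.

| Setting | $\rho$ | Sufficient condition of Mhanna and Assaad (2024) | Necessary and sufficient condition |
|---|---|---|---|
| Noise-free | $1-u-3v$ | $u+3v>1$ | $u+3v>1$ |
| Noisy, $u\ge3v$ | $1-u-3v$ | $u+3v>1$ | $u+3v>1$ |
| Noisy, $u<3v$ | $1-6v$ | $u>1/2$ | $v>1/6$ |

The last row is the main result. Informally, the bias has size $\gamma_k$, but it is a second difference of $\nabla F$. Receiver noise spreads the iterate over a length $\ell_k\asymp\sqrt{\alpha_k/\gamma_k}$, which exceeds $\gamma_k$ when $u<3v$. Averaged over this length, the bias has size only $w_k=\gamma_k^2/\ell_k$. Such a drift can push the iterate up a slope of order $w_k$. This raises the loss by $\alpha_k\gamma_kw_k^2\asymp\gamma_k^6$ per round.

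We also show that $v<u$ and $u+v\le1$ are necessary over noisy channels. This classifies all polynomial schedules in that setting.

## 2 Federated Learning Framework

A server and $N$ devices seek to minimize
$$F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\mathbb E_\xi f_i(\theta,\xi),\qquad\theta\in\mathbb R^d .$$

**Assumption 1** *Each $F_i$ is twice continuously differentiable with $\|\nabla^2F_i\|\le L$. Each $f_i(\cdot,\xi)$ is $G$-Lipschitz. The function $F$ is bounded below, and we normalize $\inf F=0$.*

An *instance* consists of such losses and a deterministic initial point $\theta_0$. Mhanna and Assaad let the Lipschitz constant depend on $\xi$, whereas we take it uniform. They also assume a minimizer at which every $\nabla F_i$ vanishes. Our positive results do not need this, and all our counterexamples satisfy it.

## 3 The 2P-ZOFL Algorithm

Round $k$ has two uplink slots. Device $i$ has gains $h_{i,k},h'_{i,k}$ and noise terms $n_{i,k},n'_{i,k}$ in these slots. We fix a pilot $a$ and use
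$$\alpha_k=\alpha_0(k+1)^{-u},\qquad\gamma_k=\gamma_0(k+1)^{-v},\qquad \alpha_0,\gamma_0,u,v>0 .$$

**Algorithm 1** (Mhanna and Assaad, 2024). For $k=0,1,\dots$:

1. All devices send $a$. The server receives $s_k=\frac1N\sum_i(ah_{i,k}+n_{i,k})$.
2. The server broadcasts $\theta_k^\pm=\theta_k\pm\gamma_ks_k\omega_k$.
3. Each device sends its loss difference. The server forms
$$g_k=\frac{\omega_k}N\sum_{i=1}^N\Big(h'_{i,k}\big[f_i(\theta_k^+,\xi_{i,k})-f_i(\theta_k^-,\xi_{i,k})\big]+n'_{i,k}\Big).$$
4. The server sets $\theta_{k+1}=\theta_k-\alpha_kg_k$.

### 3.1 Two-Point Gradient Estimator

**Assumption 2** *(on the channel) Each pair $(h_{i,k},h'_{i,k})$ is centered Gaussian with variances $\sigma_h^2$ and covariance $K_{hh}$, where $aK_{hh}>0$. The noise terms are $\mathcal N(0,\sigma_n^2)$. The gain pairs, noise terms and samples are mutually independent across all devices and rounds.*

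**Assumption 3** *(on the perturbation) The vectors $\omega_k$ are uniform on $\{\pm d^{-1/2}\}^d$, independently of each other and of all other variables.*

The environment is *noisy* if $\sigma_n>0$ and *noise-free* otherwise. Independence across rounds makes the channel moments given the past equal to the unconditional ones, as used in the original analysis. Assumption 3 is Example 1 of that paper.

Let $\mathcal H_k$ be the history before round $k$, and write $\mathbb E_k=\mathbb E[\cdot|\mathcal H_k]$. Positive constants $c,C$ may change from line to line. They depend only on $d,N,G,L,a$, the channel parameters and the schedule. Define
$$\eta_k=\frac{2aK_{hh}}N\alpha_k\gamma_k,\qquad r_k=\gamma_k\sqrt{\frac{a^2\sigma_h^2+\sigma_n^2}N},\qquad \varsigma_k=\frac{\sigma_n\alpha_k}{\sqrt N},\qquad T_k=\frac{\varsigma_k^2}{2\eta_k}.$$
These are the effective step, the smoothing radius, the noise amplitude and the temperature. With $S$ standard normal and $\partial_\omega F=\langle\omega,\nabla F\rangle$, put
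$$A_r(\theta,\omega)=\mathbb E_S\,\partial_\omega F(\theta+rS\omega),\qquad V_r(\theta)=\mathbb E_\omega[\omega A_r(\theta,\omega)].$$

**Lemma 4** *Under Assumptions 1–3,*
$$\theta_{k+1}=\theta_k-\omega_k(\eta_kD_k+\varsigma_kZ_k), \tag{2}$$
*where $Z_k$ is standard normal and independent of $(\mathcal H_k,\omega_k,D_k)$, and*
$$\mathbb E[D_k|\mathcal H_k,\omega_k]=A_{r_k}(\theta_k,\omega_k),\qquad \mathbb E[|D_k|^p|\mathcal H_k,\omega_k]\le C_p\quad(p\ge1).$$
*Moreover, $\|V_r-\nabla F/d\|_\infty\le Lr$, $\ \mathbb E_k\|\theta_{k+1}-\theta_k\|^p\le C_p\alpha_k^p$, and*
$$\mathbb E_kF(\theta_{k+1})\le F(\theta_k)-\frac{\eta_k}{2d}\|\nabla F(\theta_k)\|^2+C(\eta_kr_k^2+\eta_k^2+\varsigma_k^2). \tag{3}$$

*Proof:* See Appendix A.1.

## 4 Convergence Analysis

Assumptions 1–3 hold throughout. Until Section 4.3, we also suppose that
$$0<v<u,\qquad u+v\le1. \tag{4}$$
We call the setting *hot* if $\sigma_n>0$ and $u<3v$, and *cold* otherwise. Define
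$$\rho=\begin{cases}1-6v&\text{in the hot setting},\\ 1-u-3v&\text{in the cold setting}.\end{cases}$$

The first lemma reduces convergence of the gradient to convergence of the loss.

**Lemma 5** *Under (4), $\nabla F(\theta_k)\to0$ almost surely on the event that $F(\theta_k)$ has a finite limit.*

*Proof:* See Appendix A.2.

### 4.1 Convergence and Growth with a Non-Convex Objective Function

In the hot setting, (3) allows the loss to rise by $m^{1-2u}$ between rounds $m$ and $2m$. The next lemma gives a much smaller bound.

**Lemma 6** *In the hot setting under (4), let*
$$\lambda_m=\frac{r_m^2}{T_m}\log m,\qquad\Lambda_m=\lambda_m^2\big(F(\theta_m)+m\eta_mT_m\big).$$
*For all large $m$ and every $\mathcal H_m$-measurable $H\ge T_m\log^2m$,*
$$\mathbb P\Big(\max_{m\le k\le2m}F(\theta_k)>F(\theta_m)+2H\ \Big|\ \mathcal H_m\Big)\le C\Big(\frac{\Lambda_m+T_m}H+\frac{\Lambda_m}{H^2}\Big).$$

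*Proof:* See Appendix B.

The proof uses the fact that drift and receiver noise act along the same line in (2). A round therefore resembles a Langevin diffusion on that line. Such a diffusion preserves $e^{-F/T_k}d\theta$ and is very unlikely to climb. We construct a process that follows the iterates and whose relative entropy with respect to these diffusions is $O(\Lambda_m/T_m)$.

**Theorem 7** *Under (4), the following hold for every instance.*

- *If $\rho<0$, then almost surely $F(\theta_k)$ has a finite limit and $\nabla F(\theta_k)\to0$.*
- *If $\rho\ge0$, then almost surely $F(\theta_k)=O(k^{\rho+\epsilon})$ for every $\epsilon>0$.*

*Proof:* See Appendix C.

### 4.2 A Matching Divergent Example

**Theorem 8** *Let $d\ge2$ and $\delta\in(0,1)$. Fix the channel parameters and a schedule satisfying (4) with $\rho\ge0$. There is a coercive $C^\infty$ function $F$, with bounded gradient and Hessian, that has the following property. If all devices hold $f_i(\cdot,\xi)=F$ and $\theta_0$ is the unique global minimizer, then with probability at least $1-\delta$,*
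$$\limsup_{k\to\infty}\|\nabla F(\theta_k)\|\ge1$$
*and*
$$\liminf_{k\to\infty}\frac{F(\theta_k)}{k^\rho}>0\ \text{ if }\rho>0,\qquad \liminf_{k\to\infty}\frac{F(\theta_k)}{\log k}>0\ \text{ if }\rho=0 .$$

*Proof:* See Appendix D.

The graph of $F$ is a valley whose two walls have different curvatures and whose axis is oblique to the coordinate axes. Within distance $O(r_k)$ of the floor, the bias pushes the iterate along the valley. The floor rises slowly enough for this push to prevail. Sparse short descents keep the gradient from vanishing.

### 4.3 The Exact Region over Noisy Channels

**Theorem 9** *Let $d\ge2$, $\sigma_n>0$ and $u,v>0$. Then $\nabla F(\theta_k)\to0$ almost surely on every instance if and only if*
$$v<u,\qquad u+v\le1,\qquad\max\{u+3v,\,6v\}>1 .$$

*Proof:* See Appendix E.

Compared with (1), the additional schedules are exactly those with $1/6<v<u\le1/2$.

## 5 Illustrative Schedules

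**Example 1** Take $(u,v)=(1/3,1/5)$. Both error series in (1) diverge. For every $\sigma_n>0$ we have $\rho=-1/5$, so every instance converges. For $\sigma_n=0$ we have $\rho=1/15$, and Theorem 8 gives an instance whose loss grows at least like $k^{1/15}$. Any positive noise variance restores convergence on that same instance.

**Example 2** Mhanna and Assaad approach their noisy rate $K^{-1/3}$ with exponents slightly above $(u,v)=(1/2,1/6)$. At this point $\rho=0$, so removing their margin forfeits almost sure convergence.

## 6 Conclusion

Under Assumptions 1–3 and for $d\ge2$, we identified all polynomial schedules for which 2P-ZOFL converges on every instance over noisy channels. Under (4), we also found the worst-case growth exponent of the loss in both environments. Receiver noise strictly lowers $\rho$ when $u<3v$. The results concern this algorithm. We have not classified noise-free schedules with $u\le v$, other perturbation laws, or fading that is correlated across rounds.

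## Appendix A. Zero-Order Gradient Estimate

### A.1 Proof of Lemma 4

Let $\varsigma_kZ_k=\frac{\alpha_k}N\sum_in'_{i,k}$, and let $\eta_kD_k$ be the rest of the scalar multiplying $\omega_k$ in $\alpha_kg_k$. Lipschitz continuity gives $|D_k|\le C|s_k|\sum_i|h'_{i,k}|$, which proves the moment bounds.

Condition on $(\mathcal H_k,\omega_k)$ and average over the samples. The $i$th loss difference becomes
$$\Psi_i(s_k)=F_i(\theta_k+\gamma_ks_k\omega_k)-F_i(\theta_k-\gamma_ks_k\omega_k).$$
Since $\operatorname{Cov}(h'_{i,k},s_k)=aK_{hh}/N$, Gaussian integration by parts and the symmetry of $s_k$ give
$$\mathbb E[h'_{i,k}\Psi_i(s_k)]=\frac{aK_{hh}}N\mathbb E\Psi_i'(s_k)=\frac{2aK_{hh}\gamma_k}N\,\mathbb E_S\,\partial_{\omega_k}F_i(\theta_k+r_kS\omega_k).$$
Averaging over $i$ gives the mean of $D_k$.

Next, $|A_r-\partial_\omega F|\le Lr$ and $\mathbb E\omega\omega^T=I/d$, which gives the bound on $V_r$. Finally, smoothness yields
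$$\mathbb E_kF(\theta_{k+1})\le F(\theta_k)-\eta_k\langle\nabla F(\theta_k),V_{r_k}(\theta_k)\rangle+C(\eta_k^2+\varsigma_k^2),$$
and Young's inequality gives (3). ∎

### A.2 Proof of Lemma 5

Fix $t\in(0,1]$. Let $m'$ be the first index with $\sum_{k=m}^{m'-1}\eta_k\ge t$, which exists because $u+v\le1$. Then $\sum_{k=m}^{m'-1}\alpha_k^2\le Cm^{v-u}$. By Burkholder's inequality,
$$\max_{m\le j\le m'}\Big\|\sum_{k=m}^{j-1}(\theta_{k+1}-\mathbb E_k\theta_{k+1})\Big\|$$
has $L^p$ norm at most $C_pm^{(v-u)/2}$ for every $p\ge2$. By Borel–Cantelli, it tends to zero almost surely.

Hence $\|\theta_j-\theta_m\|\le Gt+o(1)$ on this window, and
$$\theta_{m'}-\theta_m=-\tfrac td\nabla F(\theta_m)+O(t^2)+o(1).$$
It follows that
$$F(\theta_{m'})-F(\theta_m)\le-\tfrac td\|\nabla F(\theta_m)\|^2+Ct^2+o(1).$$
If $F(\theta_k)$ converges, then $\limsup_m\|\nabla F(\theta_m)\|^2\le Cdt$. Let $t\downarrow0$ along a sequence. ∎

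## Appendix B. Stochastic Noise

We prove Lemma 6. Condition on $\mathcal H_m$, and write $\eta,r,\varsigma,T,\lambda,\Lambda$ for the values at index $m$. On $[m,2m]$, the sequences $\eta_k,r_k,\varsigma_k,T_k$ stay within constant factors of these values. Put $w=r^2/\sqrt T$. Since $v<u<3v$ and $u+v\le1$, for large $m$ we have
$$\varsigma\le r,\qquad \frac cm\le\eta\le r^2\le T\le1,\qquad\frac\eta\varsigma\asymp r,\qquad \eta^2\le\eta r^2\le w^2\le\lambda^2T. \tag{5}$$
Here $\eta r^2\le w^2$ follows from $2\eta T=\varsigma^2\le r^2$.

### B.1 Absorbing the Fading into the Gaussian Noise

Let $X$ be centered with $\mathbb EX^4\le C$, let $Z$ be an independent standard normal, and let $0<\epsilon\le1$. We claim that the quadratic Wasserstein distance satisfies
$$\mathcal W_2(Z+\epsilon X,\ Z)\le C\epsilon^2. \tag{6}$$
Let $X_1$ be the centered version of $X\mathbf 1\{|X|\le1/\epsilon\}$. Then $\mathbb E(X-X_1)^2\le\epsilon^2\mathbb EX^4$. If $X_1'$ is an independent copy of $X_1$, then
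$$\chi^2(Z+\epsilon X_1\,\|\,Z)=\mathbb Ee^{\epsilon^2X_1X_1'}-1\le C\epsilon^4,$$
because the exponent is centered and bounded by $4$ in absolute value. The inequality of Talagrand (1996) states that $\mathcal W_2^2\le2\,\mathrm{KL}$ relative to the standard Gaussian law. Together with $\mathrm{KL}\le\chi^2$ and the triangle inequality, this proves (6).

Apply (6) given $(\mathcal H_k,\omega_k)$, with $X=D_k-A_{r_k}(\theta_k,\omega_k)$ and $\epsilon=\eta_k/\varsigma_k$. The quantile coupling, which is optimal on the line, gives a standard normal $\tilde Z_k$ independent of $(\mathcal H_k,\omega_k)$ such that
$$\theta_{k+1}=\theta_k-\omega_k\big(\eta_kA_{r_k}(\theta_k,\omega_k)+\varsigma_k\tilde Z_k+\zeta_k\big), \tag{7}$$
$$\mathbb E[\zeta_k|\mathcal H_k,\omega_k]=0,\qquad\mathbb E[\zeta_k^2|\mathcal H_k,\omega_k]\le C\eta^2r^2 .$$
Using an independent Brownian bridge, construct a Brownian motion $W_k$ on $[0,1]$ with $W_k(1)=-\tilde Z_k$. It is independent of $(\mathcal H_k,\omega_k)$.

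### B.2 An Auxiliary Process

Draw $Y_m$ independently and uniformly from the ball of radius $1/m$ around $\theta_m$. Enlarge $\mathcal H_k$ to include $Y_m$ and the bridges of earlier rounds. With $e_k=\theta_k-Y_k$, define
$$z_k(t)=\varsigma_kW_k(t)+\eta_k\int_0^t\Big[\langle\omega_k,e_k\rangle-\partial_{\omega_k}F\big(\theta_k+\varsigma_kW_k(s)\omega_k\big)\Big]ds,$$
$$Y_{k+1}=Y_k+z_k(1)\,\omega_k .$$
Subtracting this from (7) cancels the Gaussian term:
$$e_{k+1}=(I-\eta_k\omega_k\omega_k^T)e_k+\eta_k\omega_k\Big[\int_0^1\partial_{\omega_k}F\big(\theta_k+\varsigma_kW_k(s)\omega_k\big)ds-A_{r_k}(\theta_k,\omega_k)\Big]-\omega_k\zeta_k .$$
The bracket has conditional $L^2$ norm $O(r)$. Write $b_k=\int_0^1V_{\varsigma_k\sqrt s}\,ds-V_{r_k}$, and let $\operatorname{Var}_k$ denote the trace of the conditional covariance. Then
$$\mathbb E_ke_{k+1}=\Big(1-\frac{\eta_k}d\Big)e_k+\eta_kb_k(\theta_k),\qquad\operatorname{Var}_k(e_{k+1})\le C\eta^2(\|e_k\|^2+r^2). \tag{8}$$

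### B.3 Averaging the Bias

Let $P_k\phi(\theta)=\mathbb E\phi(\theta+\varsigma_kS\omega)$. For $m\le k\le j<2m$ and $l=j-k$, we claim that
$$\|P_k\cdots P_{j-1}b_j\|_\infty\le\frac{Cr^2}{\varsigma\sqrt{l+1}},\qquad\|\nabla P_k\cdots P_{j-1}b_j\|_\infty\le\frac{Cr^2}{\varsigma^2(l+1)}. \tag{9}$$

Write $b_j=\mathcal B_jF$. The linear operator $\mathcal B_j$ commutes with convolutions and derivatives. Taylor's formula, $\mathbb ES=0$ and $\varsigma\le r$ give
$$\|\mathcal B_j\phi\|_\infty\le C\min\big\{\|\nabla\phi\|_\infty,\ r\|\nabla^2\phi\|_\infty,\ r^2\|\nabla^3\phi\|_\infty\big\}. \tag{10}$$
Given its $l$ directions, $P_k\cdots P_{j-1}$ is convolution with $\mathcal N(0,\Sigma)$, where $\Sigma=\sum_{i=k}^{j-1}\varsigma_i^2\omega_i\omega_i^T$. Hoeffding's inequality, applied to the entries of $\sum_i\omega_i\omega_i^T$, shows that $\Sigma\succeq c\varsigma^2lI$ except with probability $Ce^{-cl}$. Let $F_\Sigma=F*\mathcal N(0,\Sigma)$.

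When $l\ge1$ and this bound on $\Sigma$ holds, differentiating the Gaussian density gives
$$\|\nabla^3F_\Sigma\|_\infty\le\frac C{\varsigma\sqrt l},\qquad\|\nabla^4F_\Sigma\|_\infty\le\frac C{\varsigma^2l},$$
and we use the third bound in (10). Otherwise, the first two bounds give $\|\mathcal B_jF_\Sigma\|_\infty\le Cr\le Cr^2/\varsigma$ and $\|\nabla\mathcal B_jF_\Sigma\|_\infty\le C\le Cr^2/\varsigma^2$. Averaging over the directions proves (9).

Define correctors backward by
$$\chi_{2m}=0,\qquad\chi_k=\eta_kb_k+(1-\eta_k/d)P_k\chi_{k+1}.$$
Unrolling the recursion and using (9), we obtain
$$\|\chi_k\|_\infty\le\frac{C\eta r^2}\varsigma\sum_{l\ge0}\frac{e^{-c\eta l}}{\sqrt{l+1}}\le Cw,\qquad\|\nabla\chi_k\|_\infty\le\frac{C\eta r^2}{\varsigma^2}\sum_{l<m}\frac1{l+1}\le C\lambda. \tag{11}$$

Set $\tilde e_k=e_k+\chi_k(\theta_k)$. By (7) and (11),
$$\|\mathbb E_k\chi_{k+1}(\theta_{k+1})-P_k\chi_{k+1}(\theta_k)\|\le C\lambda\eta\big(\|\nabla F(\theta_k)\|+r\big),$$
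and $\operatorname{Var}_k(\chi_{k+1}(\theta_{k+1}))\le C\lambda^2\varsigma^2$. Also, $\eta_kb_k+P_k\chi_{k+1}=(1-\eta_k/d)\chi_k+O(\eta w)$. Combining these facts with (5) and (8) gives
$$\|\mathbb E_k\tilde e_{k+1}-(1-\eta_k/d)\tilde e_k\|\le C\eta\lambda\big(\sqrt T+\|\nabla F(\theta_k)\|\big),$$
$$\operatorname{Var}_k(\tilde e_{k+1})\le C\eta^2\|\tilde e_k\|^2+C\eta\lambda^2T .$$
We now use $\|(1-t)x+y\|^2\le(1-t)\|x\|^2+\|y\|^2/t$ with $t=\eta_k/d$. For large $m$,
$$\mathbb E_k\|\tilde e_{k+1}\|^2\le\Big(1-\frac{\eta_k}{2d}\Big)\|\tilde e_k\|^2+C\eta\lambda^2\big(T+\|\nabla F(\theta_k)\|^2\big). \tag{12}$$

Summing (3) and using (5) gives
$$\eta\sum_{k=m}^{2m-1}\mathbb E\|\nabla F(\theta_k)\|^2\le C\big(F(\theta_m)+m\eta T\big).$$
The last terms in (12) therefore have total expectation at most $C\Lambda$. Moreover, $\|\tilde e_m\|^2\le Cw^2\le C\Lambda$ and $m\eta w^2\le\Lambda$. Sum (12), first over the whole block and then up to any stopping time $\tau\le2m$. With (11), this yields
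$$\eta\sum_{k=m}^{2m-1}\mathbb E\|e_k\|^2\le C\Lambda,\qquad\mathbb E\|e_\tau\|^2\le C\Lambda. \tag{13}$$
Stopping when $G\|e_k\|$ first exceeds $H$ gives
$$\mathbb P\Big(\max_{m\le k\le2m}|F(\theta_k)-F(Y_k)|>H\Big)\le C\Lambda/H^2. \tag{14}$$

### B.4 Change of Measure

We can write
$$dz_k=\eta_k\big[U_k(t)-\partial_{\omega_k}F(Y_k+z_k\omega_k)\big]dt+\varsigma_k\,dW_k,$$
where
$$U_k(t)=\langle\omega_k,e_k\rangle+\partial_{\omega_k}F(Y_k+z_k(t)\omega_k)-\partial_{\omega_k}F(\theta_k+\varsigma_kW_k(t)\omega_k).$$
The two arguments of $\partial_{\omega_k}F$ differ by at most $\|e_k\|+\eta_k(\|e_k\|+G)$. Thus $|U_k(t)|\le C(\|e_k\|+\eta)$, and this bound is $\mathcal H_k$-measurable. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{k=m}^{2m-1}\exp\Big(-\frac{\eta_k}{\varsigma_k}\int_0^1U_k\,dW_k-\frac{\eta_k^2}{2\varsigma_k^2}\int_0^1U_k^2\,dt\Big).$$
Each factor has mean one given $(\mathcal H_k,\omega_k)$. Hence $Y_m$ keeps its law under $\mathbb Q$, and $\omega_k$ remains uniform and independent of the past.

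By Girsanov's theorem, $(Y_k)$ is a Markov chain under $\mathbb Q$. Its kernel $\mathcal K_k$ draws $\omega$ and runs
$$dz=-\eta_k\,\partial_\omega F(Y_k+z\omega)\,dt+\varsigma_k\,dW,\qquad z(0)=0,$$
for unit time. This diffusion has bounded Lipschitz drift and is reversible for its speed measure $e^{-F(Y_k+z\omega)/T_k}dz$. Integrating over parallel lines shows that $\mathcal K_k$ preserves the possibly infinite measure $e^{-F/T_k}d\theta$. By (5) and (13),
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_{k=m}^{2m-1}\frac{\eta_k}{4T_k}\,\mathbb E\int_0^1U_k^2\,dt\le\frac{C\Lambda}T. \tag{15}$$

### B.5 The Reference Chain Rarely Climbs

Put $\bar F=F(\theta_m)+H$ and $x=H/T\ge\log^2m$. Let $\mathcal E$ be the event that $F(Y_k)>\bar F$ for some $k\in[m,2m]$. Let $\mu_k$ be the $\mathbb Q$-law of $Y_k$ restricted to the event that no such crossing has occurred by time $k$.

For large $m$, we have $F(Y_m)\le F(\theta_m)+G/m\le\bar F-H/2$. Thus, with $B=Cm^de^{-x/2}$, the bound
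$$\mu_k\le Be^{(\bar F-F)/T_k}\,d\theta \tag{16}$$
holds at $k=m$. If it holds at $k$, invariance gives the same bound for $\mu_k\mathcal K_k$. On $\{F\le\bar F\}$, replacing $T_k$ by the smaller $T_{k+1}$ increases the right side. This proves (16) at $k+1$.

On $\{F>\bar F\}$, the density of $\mu_k\mathcal K_k$ is at most $B$. So a first crossing at a given step lands in a given set with probability at most $B$ times its volume.

Under $\mathbb Q$, each step has length at most $C(1+|S_k|)$ for a standard normal $S_k$. Except with probability $2me^{-x^2/2}$, the chain therefore stays within distance $Cmx$ of $\theta_m$. For large $m$,
$$\mathbb Q(\mathcal E)\le CmB(mx)^d+2me^{-x^2/2}\le e^{-x/4}.$$
Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. By (15), $\mathbb P(\mathcal E)\le C(\Lambda+T)/H$. Adding (14) proves Lemma 6. ∎

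## Appendix C. Convergence and Growth with a Non-Convex Objective Function

We prove Theorem 7.

### C.1 Cold Setting

Here $\eta_k^2+\varsigma_k^2\le C\eta_kr_k^2$, so the error term in (3) is at most $Ck^{\rho-1}$ for $k\ge1$.

If $\rho<0$, then $F(\theta_k)+C\sum_{j\ge k}j^{\rho-1}$ is a nonnegative supermartingale. It converges, and Lemma 5 applies. If $\rho\ge0$, then $k^{-\rho-\epsilon}F(\theta_k)+C\sum_{j\ge k}j^{-1-\epsilon}$ is a nonnegative supermartingale, so it is almost surely bounded.

### C.2 Hot Setting

We have
$$\lambda_m\asymp m^{u-3v}\log m,\qquad\lambda_m^2m\eta_mT_m\asymp m^\rho\log^2m .$$
Choose $\kappa>0$ with $3\kappa<\min\{u-v,\,3v-u\}$, and also $3\kappa<|\rho|$ if $\rho<0$. Put $X_k=1+F(\theta_k)$, and apply Lemma 6 with $H=m^{-\kappa}X_m+m^{\rho+\kappa}$.

For large $m$, we have $\Lambda_m\le m^{-3\kappa}X_m+Cm^\rho\log^2m$, so $(\Lambda_m+T_m)/H\le Cm^{-\kappa/2}$. The same bound holds for $\Lambda_m/H^2$. Indeed, $H\ge1$ if $\rho\ge0$, and $\Lambda_m\le Cm^{-3\kappa}X_m$ if $\rho<0$. Hence
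$$\max_{m\le k\le2m}X_k\le(1+2m^{-\kappa})X_m+2m^{\rho+\kappa} \tag{17}$$
fails with conditional probability at most $Cm^{-\kappa/2}$.

Suppose $\rho\ge0$. By Borel–Cantelli, (17) holds for all large powers of two. Iterating it gives $X_k=O(k^{\rho+\kappa})$, and $\kappa$ can be arbitrarily small.

Suppose $\rho<0$. Applying (17) at $m,2m,4m,\dots$ gives, for every large integer $m$,
$$\mathbb P\Big(\sup_{k\ge m}X_k>(1+Cm^{-\kappa})X_m\ \Big|\ \mathcal H_m\Big)\le Cm^{-\kappa/2}. \tag{18}$$
In particular, $\sup_kX_k<\infty$ almost surely. Fix rationals $0<p<q$, and let $\tau$ be the first $k\ge m$ with $X_k<p$. Apply (18) at time $j$ on each event $\{\tau=j\}$. For large $m$, this gives
$$\mathbb P\big(\liminf_kX_k<p,\ \limsup_kX_k>q\big)\le Cm^{-\kappa/2}.$$
Letting $m\to\infty$ shows that $X_k$ converges almost surely. Lemma 5 completes the proof. ∎

## Appendix D. The Divergent Example

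We prove Theorem 8.

### D.1 Scales

Let $\ell_k=\sqrt{T_k}$ in the hot setting and $\ell_k=r_k$ in the cold setting. Put $w_k=r_k^2/\ell_k$. In both settings,
$$\eta_kw_k^2\asymp k^{\rho-1},\qquad\mathbb E_k\|\theta_{k+1}-\theta_k\|^2\le C\eta_k\ell_k^2. \tag{19}$$
We have $w_k\asymp k^{-\mu}$, where $\mu=(5v-u)/2$ in the hot setting and $\mu=v$ in the cold one. Set $\nu=\mu/(\rho+\mu)\in(0,1]$. Since $\rho\ge0$, we have $u+v<1$ and hence $1/k=o(\eta_k)$.

### D.2 Construction

Use the orthonormal coordinates
$$x=\frac{3\theta^{(1)}+\theta^{(2)}}{\sqrt{10}},\qquad y=\frac{3\theta^{(2)}-\theta^{(1)}}{\sqrt{10}},\qquad z=(\theta^{(3)},\dots,\theta^{(d)}).$$
With $b=2/\sqrt{10d}$, the pair $(\omega^x,\omega^y)$ is uniform on $\{\pm(2b,b),\ \pm(b,-2b)\}$.

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$, with $\varphi''=\beta$ for $x>0$ and $\varphi''=3\beta$ for $x<0$. Then $\varphi(x)=x^2-\frac12x|x|$ on $[-1,1]$.

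For a parameter $\epsilon_0\in(0,1/2]$ chosen below, let
$$\epsilon(y)=\frac{\epsilon_0}{1+e^y},\qquad R(x,y)=\tfrac12x|x|\,\beta\Big(\frac x{\epsilon(y)}\Big),\qquad\psi_0(y)=\epsilon_0\int_0^y\frac{s\,ds}{(1+s^2)^{(1+\nu)/2}} .$$
The function $\psi_0$ grows like $|y|^{1-\nu}$ if $\nu<1$, and like $\log|y|$ if $\nu=1$. Choose $t_1\ge3$ and $t_{j+1}>t_j+4$ such that $\psi_0(t_j-2)\ge8j$. Put
$$\psi(y)=\psi_0(y)-\sum_j\int_0^y\beta(s-t_j)\,ds,$$
so that $\psi\ge\psi_0/2$. The objective is
$$F=\varphi(x)+R(x,y)+\psi(y)+\sqrt{1+\|z\|^2}-1,\qquad\theta_0=0 .$$

Near $x=0$ we have $\varphi+R=x^2$, so $F$ is $C^\infty$. Since $\varphi+R\ge\varphi/2$, it is coercive and vanishes only at the origin.

We can write $R=\epsilon^2R_0(x/\epsilon)$, where $R_0$ has compact support and a Lipschitz derivative. Since $|\epsilon'|,|\epsilon''|\le\epsilon$, it follows that $\|\nabla R\|\le C\epsilon(y)$ and that $F$ has bounded gradient and Hessian. These bounds are uniform in $\epsilon_0$ and $(t_j)$. So are all constants and index thresholds in D.3 and D.4.

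### D.3 Drift along the Valley

Let $\vartheta(y)=\epsilon_0(1+y_+)^{-\nu}$. Then $\psi'\le C\vartheta$ and $\epsilon\le C\vartheta$. Decompose
$$F=F_0-\tfrac12x|x|+R,$$
where $F_0$ has bounded third derivatives. We compute the three contributions to the $y$-component of $V_r$.

- By Taylor's formula, $F_0$ contributes $\psi'(y)/d+O(r^2)$.
- The term $R$ contributes $O(\epsilon(y))$, because $\epsilon(y+s)\le e^{|s|}\epsilon(y)$.
- The middle term contributes $-\mathbb E\big[\omega^x\omega^y|x+rS\omega^x|\big]=-r\Theta(x/r)$, where
$$\Theta(t)=b^2\big(\mathbb E|t+2bS|-\mathbb E|t+bS|\big).$$

The function $\Theta$ is continuous and strictly positive, since $\mathbb E|t+sS|$ is strictly increasing in $s>0$. Therefore
$$\mathbb E_k[y_{k+1}-y_k]\ge\eta_k\big[r_k\Theta(x_k/r_k)-Cr_k^2-C\vartheta(y_k)\big]. \tag{20}$$
For $\Delta_k=x_{k+1}-x_k$, Lemma 4 gives
$$\mathbb E_k\Delta_k=-\eta_k\big[\varphi'(x_k)/d+O(r_k+\vartheta(y_k))\big]. \tag{21}$$

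### D.4 Time Spent near the Floor

Let $\Gamma(t)=(3+6t^2-t^4)/8$ for $|t|\le1$, and $\Gamma(t)=|t|$ otherwise. This function is convex and $C^2$, with $\Gamma''(t)=\frac32(1-t^2)_+$. Define
$$\Gamma_s(x)=s\Gamma(x/s),\qquad q_k=2\Gamma_{r_k}-\Gamma_{\ell_k}+\ell_k .$$
For large $k$ we have $r_k\le\ell_k$. Then $q_k\ge0$, $|q_k'|\le2$, and
$$q_k'(x)\varphi'(x)\ge\min\{|x|,1\}-r_k,\qquad\|q_{k+1}-q_k\|_\infty\le C\ell_k/k=o(\eta_k\ell_k).$$

Consider the nonnegative Taylor remainders
$$\mathcal R_s=\mathbb E_k\big[\Gamma_s(x_k+\Delta_k)-\Gamma_s(x_k)-\Gamma_s'(x_k)\Delta_k\big].$$
By Lemma 4 and $u>v$, the contribution of $\{|\Delta_k|>r_k\}$ to any conditional moment of $\Delta_k$ decays faster than every power of $k$. Since $\Gamma_{r_k}$ is affine on each side of $[-r_k,r_k]$, (19) gives
$$\mathcal R_{r_k}\le C\eta_k\frac{\ell_k^2}{r_k}\mathbf 1\{|x_k|\le2r_k\}+o(\eta_k\ell_k).$$
Together with (21), this bounds $\mathbb E_kq_{k+1}(x_{k+1})-q_k(x_k)$ from above by
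$$-\frac{\eta_k}d\min\{|x_k|,1\}-\mathcal R_{\ell_k}+C\eta_k\Big[r_k+\vartheta(y_k)+\frac{\ell_k^2}{r_k}\mathbf 1\{|x_k|\le2r_k\}\Big]+o(\eta_k\ell_k). \tag{22}$$

We deduce that, for some constant $M\ge2$ and all large $k$,
$$\mathbb E_kq_{k+1}(x_{k+1})-q_k(x_k)\le\eta_k\Big[-c\ell_k+C\frac{\ell_k^2}{r_k}\mathbf 1\{|x_k|\le Mr_k\}+C\vartheta(y_k)\Big]. \tag{23}$$

In the cold setting, $\ell_k=r_k$. It suffices to take $M$ so large that the first term of (22) dominates the $O(\eta_kr_k)$ terms when $|x_k|>Mr_k$.

In the hot setting, $r_k=o(\ell_k)$, and we take $M=2$. If $|x_k|>\ell_k/4$, the first term of (22) supplies $-c\eta_k\ell_k$. If $|x_k|\le\ell_k/4$, the second term does. Indeed, $\Gamma_{\ell_k}''\ge1/\ell_k$ on $[-\ell_k/2,\ell_k/2]$, and (2) gives $\mathbb E_k\Delta_k^2\ge\varsigma_k^2/d=2\eta_k\ell_k^2/d$. Hence
$$\mathcal R_{\ell_k}\ge\frac1{2\ell_k}\mathbb E_k\big[\Delta_k^2\,\mathbf 1\{|\Delta_k|\le\ell_k/4\}\big]\ge c\eta_k\ell_k .$$
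This proves (23).

Now define
$$\Phi_k=y_k-c_*(r_k/\ell_k)^2q_k(x_k),$$
where $c_*=\min_{|t|\le M}\Theta(t)/C$ and $C$ is the constant in (23). The weight $(r_k/\ell_k)^2$ is nonincreasing, and $q_k\ge0$. The positive term in (20) absorbs the weighted indicator in (23), and $r_k^2=o(w_k)$. Thus there are constants $c_1,C_1,k_0$ such that, for $k\ge k_0$,
$$\Phi_k\le y_k,\qquad\mathbb E_k\Phi_{k+1}-\Phi_k\ge\eta_k\big[4c_1w_k-C_1\vartheta(y_k)\big],\qquad\operatorname{Var}_k(\Phi_{k+1})\le C\eta_k\ell_k^2. \tag{24}$$

### D.5 Escape

Put
$$J_k=\sum_{j=k_0}^{k-1}\eta_jw_j,\qquad\mathcal M_k=\sum_{j=k_0}^{k-1}(\Phi_{j+1}-\mathbb E_j\Phi_{j+1}).$$
By (19), $1+J_k\asymp k\eta_kw_k\asymp k^{\rho+\mu}$, so $w_k\asymp(1+J_k)^{-\nu}$.

The Hájek–Rényi inequality for martingales (Chow, 1960) states that, for positive nondecreasing $a_k$,
$$\mathbb P(\exists k:|\mathcal M_k|\ge a_k)\le\sum_k\frac{\mathbb E(\mathcal M_k-\mathcal M_{k-1})^2}{a_k^2}.$$
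We apply it with $a_k=B+c_1J_k$. Since $k\eta_kw_k^2\ge c$, we have $\eta_k\ell_k^2/(1+J_k)^2\le C\ell_k^2/k$, which is summable. The bound therefore tends to zero as $B\to\infty$. Also, $\mathbb E|\Phi_{k_0}|\le C$. We can thus fix $B$, independently of $\epsilon_0$ and $(t_j)$, such that with probability at least $1-\delta$,
$$\Phi_{k_0}\ge-B\qquad\text{and}\qquad|\mathcal M_k|\le B+c_1J_k\quad\text{for all }k\ge k_0. \tag{25}$$

Now choose $\epsilon_0$ so small that
$$C_1\vartheta(c_1J_k-2B)\le2c_1w_k\qquad\text{for all }k\ge k_0 .$$
This is possible because $w_k\asymp(1+J_k)^{-\nu}$.

On (25), we prove by induction that $y_k\ge c_1J_k-2B$ for all $k\ge k_0$. Suppose this holds at all indices in $[k_0,k)$. Since $\vartheta$ is nonincreasing, the drift in (24) at each such index $j$ is at least $2c_1\eta_jw_j$. Therefore
$$y_k\ge\Phi_k\ge-B+2c_1J_k-(B+c_1J_k)=c_1J_k-2B .$$

We have $F(\theta_k)\ge\psi_0(y_k)/2$ and $(\rho+\mu)(1-\nu)=\rho$. This gives the claimed growth, including the logarithmic case.

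Finally, $\|\theta_{k+1}-\theta_k\|\to0$ almost surely, by Lemma 4 and Borel–Cantelli. Since $y_k\to\infty$ on (25), it visits $[t_j-1,t_j+1]$ for every large $j$. On these intervals $\partial_yF=-1+o(1)$ as $j\to\infty$. Hence $\limsup_k\|\nabla F(\theta_k)\|\ge1$. ∎

## Appendix E. The Exact Region

We prove Theorem 9. Over noisy channels, $\rho=1-\max\{u+3v,6v\}$. Theorems 7 and 8 therefore settle all schedules satisfying (4).

Suppose that (4) fails. Let every device hold $F(\theta)=\sqrt{1+\|\theta-\theta^*\|^2}-1$. Then $\nabla F(\theta_k)\to0$ if and only if $\theta_k\to\theta^*$.

**Case $u>1/2$.** Failure of (4) implies $u+v>1$. By (2),
$$\sup_k\mathbb E\|\theta_k-\theta_0\|\le C\sum_k\eta_k+\Big(\sum_k\varsigma_k^2\Big)^{1/2}<\infty,$$
and this bound does not depend on $\theta^*$. If $\|\theta^*-\theta_0\|$ exceeds it, Fatou's lemma rules out almost sure convergence to $\theta^*$.

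**Case $u\le1/2$.** Failure of (4) implies $u\le v$. Hence $\eta_k\le C\varsigma_k^2$ and $\sum_k\varsigma_k^2=\infty$. For any $t>0$, there are arbitrarily late windows on which $t^2\le\sum\varsigma_k^2\le2t^2$.

On such a window, the first coordinate of $\sum\varsigma_kZ_k\omega_k$ is centered Gaussian with variance at least $t^2/d$. The remaining displacement has expected norm at most $Ct^2$. The iterate therefore moves by at least $t/(2\sqrt d)$ with probability at least $0.3-Ct$. For small fixed $t$, this rules out almost sure convergence. ∎
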